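# Error-Tolerant Ergodic Rates Imply Nonergodic Rates for Stationary Frugal Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A convergence proof for a splitting method usually shows that the primal–dual gap and the squared residual, averaged over $t$ iterations, are $O(1/t)$. A rate for the last iterate has needed a second argument, most often a symmetry that makes the residual monotone. We show that no second argument is needed for methods that have constant scalar coefficients, have no redundant state, and access each convex function once per iteration. Suppose that the averaged bound holds uniformly over all solvable convex problems in all dimensions, and worsens by $O(\varepsilon)$ when subgradients are replaced by $\varepsilon$-subgradients. Then the residual never grows by more than a fixed factor, and the residual and the gap of the last iterate are $O(1/\sqrt t)$, with constants depending only on the method. The hypothesis is shown to be equivalent to a frequency-domain condition. By checking it, we obtain nonergodic rates for the primal–dual hybrid gradient method with any positive extrapolation parameter in its published step-size ranges. We also obtain them for its corrected versions with sufficiently small proximal steps and no symmetry relation, and for the symmetric ADMM in an explicit region of dual step sizes.

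**Keywords** Convex programming · Saddle point problem · Splitting methods · Primal–dual hybrid gradient method · Nonergodic convergence rate · Zames–Falb multipliers

## 1 Introduction

Our starting point is the problem

$$\min_{x}\max_{y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),\tag{1.1}$$

where $A$ is a matrix and $\theta_1,\theta_2$ are closed proper convex functions, into which any constraints are absorbed. He, Ma and Yuan [8] studied the generalized primal–dual hybrid gradient (PDHG) scheme

$$\begin{cases}\tilde x^k=\arg\min_x\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\},\\ \tilde y^k=\arg\max_y\{\Phi(\tilde x^k+\tau(\tilde x^k-x^k),y)-\frac s2\|y-y^k\|^2\},\\ x^{k+1}=x^k+\alpha(\tilde x^k-x^k),\qquad y^{k+1}=y^k+\beta(\tilde y^k-y^k).\end{cases}\tag{1.2}$$

Under step-size restrictions and the relation $\beta=\alpha/\tau$, they proved an ergodic $O(1/t)$ rate and a nonergodic $O(1/\sqrt t)$ rate. The relation makes a certain matrix symmetric, and the residual is monotone in the norm that this matrix defines. They observed that no nonergodic rate was available for the nonsymmetric scheme of Chambolle and Pock [4], in which $\alpha=\beta=1$ and $\tau\ne1$.

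That scheme has since been proved to converge when $\|A\|^2/(rs)<\kappa(\tau)$, where

$$\kappa(\tau)=\frac4{1+2\tau}\ \ (\tau>\tfrac12),\qquad \kappa(\tau)=\frac{4\tau(2-\tau)}{1-2\tau+9\tau^2-4\tau^3}\ \ (0<\tau\le\tfrac12);\tag{1.3}$$

see [2] and [18], respectively. These proofs sum the gaps and the squared residuals. They give rates for averages and for the best iterate, but not for the last one. The situation is similar for the symmetric alternating direction method of multipliers (ADMM) with large dual steps [1, 7]. Last-iterate rates have mostly come from nonexpansiveness in some metric [5, 9, 14], or from a potential found for one particular method [6].

This raises a general question: does a nonergodic rate need any structure beyond what the ergodic analysis already uses? We study it for all methods of the form

$$u^{k+1}=\mathcal Au^k+\mathcal Bp^k,\qquad v^k=\mathcal Cu^k+\mathcal Dp^k,\tag{1.4a}$$

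$$p_i^k\in\partial\theta_i(v_i^k),\qquad i=1,\dots,q.\tag{1.4b}$$

Here $\theta_1,\dots,\theta_q$ are closed proper convex functions on $\mathbb R^d$, $u^k\in(\mathbb R^d)^\ell$, and $v^k,p^k\in(\mathbb R^d)^q$. The real matrices $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ act blockwise and do not depend on $d$. The matrix $\mathcal D$ is lower triangular with negative diagonal, so an iteration evaluates one proximal map of each function in turn. Such a method is called *stationary* and *frugal*. This is the usual model of automated convergence analysis [13, 19]. Throughout, we exclude redundant state variables by assuming

$$\mathcal Au=u,\ \ \mathcal Cu=0\quad\Longrightarrow\quad u=0.\tag{1.5}$$

A *run* is a sequence satisfying (1.4). An *$\varepsilon$-run* satisfies (1.4) with $\partial$ replaced by the $\varepsilon$-subdifferential. A *fixed point* $(u^*,v^*,p^*)$ is a constant run, and the associated gap is

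$$\Gamma(v)=\sum_{i=1}^q\big\{\theta_i(v_i)-\theta_i(v_i^*)-\langle p_i^*,v_i-v_i^*\rangle\big\}\ge0 .$$

We say that the method has an *error-tolerant ergodic rate* if there is a constant $C_0$ such that

$$\frac1{t+1}\sum_{k=0}^t\big\{\Gamma(v^k)+\|u^{k+1}-u^k\|^2\big\}\le C_0\Big(\frac{\|u^0-u^*\|^2}{t+1}+\varepsilon\Big)\tag{E}$$

for all $d$, all $\theta_i$, all fixed points, all $t,\varepsilon\ge0$ and all $\varepsilon$-runs of $t+1$ steps. Note that (E) averages the values of the gap; by convexity it also bounds the gap at the averaged point. The tolerance to errors is a mild demand. A proof that adds up subgradient inequalities, with bounded total weight per iteration, gives it automatically.

Our main result, Theorem 5.4, is that (E) alone implies

$$\|u^{t+1}-u^t\|\le C\|u^{k+1}-u^k\|\quad(k\le t),\qquad \|u^{t+1}-u^t\|\le\frac{C\|u^0-u^*\|}{\sqrt{t+1}}$$

for every run. No symmetry, nonexpansiveness or Lyapunov function is assumed.

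We first show that (E) is equivalent to a condition involving Zames–Falb multipliers [20]. Sufficiency adapts the factorization argument of [20] to an inequality that degenerates at frequency zero. Necessity uses duality and a lifting to higher dimension, in the spirit of [11, 17]. The obstacle to a nonergodic rate is that such multipliers do not apply to differences of trajectories [12]. The main new step, Theorem 5.2, converts them into multipliers that do apply to the increments of a single run. In effect the solution is replaced, as the point of comparison, by weighted neighbouring iterates. Comparison with other iterates is familiar from the analysis of stochastic subgradient methods [16].

Section 2 puts (1.2) into the form (1.4) and sets up the frequency domain. Section 3 proves (E) and convergence under a multiplier condition. Section 4 shows that the condition is necessary for (E) and verifies it for specific methods. Section 5 proves the nonergodic rate, and Section 6 concludes.

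## 2 State-Space and Frequency-Domain Understanding

### 2.1 Reformulation of (1.2)

After the change of variables $x\to\sqrt r\,x$, $y\to\sqrt s\,y$, we may take $r=s=1$, with $A$ replaced by $A/\sqrt{rs}$. Let $\lambda>0$ satisfy $\lambda\ge\|A\|$, and put $B=A/\lambda$. The maps

$$I_1x=\big(Bx,\ (I-B^TB)^{1/2}x\big),\qquad I_2y=(y,0)$$

are isometries into a common space $\mathbb R^d$, and $\lambda I_2^TI_1=A$; a similar dilation is used in [15]. Transport $\theta_i$ to the range of $I_i$ and set it to $+\infty$ elsewhere. This preserves the iterates and the saddle points, and replaces $A$ by $\lambda I$.

The scheme (1.2) now has the form (1.4), with $u=(x,y)$, $v=(\tilde x,\tilde y)$ and

$$v_1=x+\lambda y-p_1,\qquad v_2=y-\lambda\big((1+\tau)v_1-\tau x\big)-p_2.\tag{2.1}$$

Its fixed points are the saddle points. Moreover $\Gamma(v)=\Phi(\tilde x,y^*)-\Phi(x^*,\tilde y)$, which is the gap used in [8].

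Gradient evaluations also fit into (1.4). A convex function $f$ with $L$-Lipschitz gradient is the Moreau envelope of a closed proper convex function $\theta$, and $p=\nabla f(x)$ is equivalent to $p\in\partial\theta(x-p/L)$. In that case (E) refers to $\theta$.

### 2.2 Kernels and Modes

Let $\mathcal W$ be the algebra of *kernels* $M(z)=\sum_{l\in\mathbb Z}M[l]z^l$ on the circle $z=e^{\mathrm i\omega}$, with real coefficients and $\|M\|:=\sum_l|M[l]|<\infty$. A kernel acts on bounded sequences by $(Mv)^k=\sum_lM[l]v^{k+l}$. It is *causal* if $M[l]=0$ for $l>0$. We write

$$M^*(z)=M(1/z),\qquad \Delta=z-1,\qquad \delta=\Delta^*\Delta=2-z-z^{-1}=|z-1|^2 .$$

Sequence norms are denoted by $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. The Zames–Falb multipliers form the cone

$$\mathcal Z=\{M\in\mathcal W:\ M[l]\le0\text{ for }l\ne0,\ M(1)>0\}.$$

Every $M\in\mathcal Z$ equals $M(1)+\sum_{l\neq0}|M[l]|(1-z^l)$, so $\operatorname{Re}M\ge M(1)$.

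We use two classical theorems of Wiener and Lévy [10, Ch. VIII]:

- If $M\in\mathcal W$ and $\operatorname{Re}M>0$, then $\log M\in\mathcal W$.
- A causal kernel without zeros in $\{|z|\ge1\}\cup\{\infty\}$ has a causal inverse in $\mathcal W$.

Split $\log M$ into its causal part and the remainder, and exponentiate. This shows that every $M\in\mathcal W$ with $\operatorname{Re}M>0$ factors as

$$M=R^*S,\qquad R,\ S,\ R^{-1},\ S^{-1}\ \text{causal kernels}.\tag{2.2}$$

Next, put $w=p-v$. Since $I-\mathcal D$ is invertible, (1.4a) is equivalent to

$$u^{k+1}=\mathcal A_0u^k+\mathcal B_0w^k,\qquad v^k=\mathcal C_0u^k+\mathcal D_0w^k,\qquad p^k=v^k+w^k,\tag{2.3}$$

where $\mathcal C_0=(I-\mathcal D)^{-1}\mathcal C$, $\mathcal D_0=(I-\mathcal D)^{-1}\mathcal D$, $\mathcal A_0=\mathcal A+\mathcal B\mathcal C_0$ and $\mathcal B_0=\mathcal B(I+\mathcal D_0)$. Thus $\mathcal A_0$ is the iteration matrix for $\theta_i=\frac12\|\cdot\|^2$. If its spectral radius satisfies $\rho(\mathcal A_0)<1$, then

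$$V(z)=\mathcal C_0(zI-\mathcal A_0)^{-1}\mathcal B_0+\mathcal D_0,\qquad P=V+I$$

are matrices of causal kernels.

A *mode* at $z$, where $|z|=1$, is a triple $(u,v,p)\in\mathbb C^\ell\times\mathbb C^q\times\mathbb C^q$ with $zu=\mathcal Au+\mathcal Bp$ and $v=\mathcal Cu+\mathcal Dp$. When $\rho(\mathcal A_0)<1$, the modes are given by $v=V(z)w$ and $p=P(z)w$ with $w\in\mathbb C^q$.

A family $M=(M_1,\dots,M_q)\in\mathcal W^q$ is *admissible* if every $\operatorname{Re}M_i$ is positive and, for some $c>0$,

$$\sum_i\operatorname{Re}\big(M_i(z)\bar p_iv_i\big)\le-c\,\delta(z)\big(\|v\|^2+\|p\|^2\big)\quad\text{for all modes at all }z.\tag{2.4}$$

For sequences, let $\mathcal J_M(v,p)=\sum_i\sum_{k\in\mathbb Z}\langle p_i^k,(M_iv_i)^k\rangle$. When $\rho(\mathcal A_0)<1$, Parseval's identity shows that (2.4) implies

$$\mathcal J_M(Vw,Pw)\le-c\big(\|\Delta Vw\|_2^2+\|\Delta Pw\|_2^2\big)\tag{2.5}$$

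for all $d$ and all square-summable $w$. Conversely, if (2.5) holds for all finitely supported $w$, then (2.4) holds. To see this, identify $\mathbb R^2$ with $\mathbb C$ and concentrate the transform of $w$ near a given $z$.

The symbol $\lesssim$ hides a constant depending only on the method and on the kernels chosen for it. When a fixed point is given, we subtract it from the run and replace $\theta_i$ by $\theta_i(\cdot+v_i^*)-\theta_i(v_i^*)-\langle p_i^*,\cdot\rangle$. We may therefore assume that

$$(u^*,v^*,p^*)=0,\qquad \theta_i\ge0=\theta_i(0),\qquad\Gamma(v)=\textstyle\sum_i\theta_i(v_i).\tag{2.6}$$

## 3 Convergence

In this section we work under the following condition:

$$\text{(Multiplier Condition)}\qquad\rho(\mathcal A_0)<1,\ \text{ and some }M\in\mathcal Z^q\text{ is admissible.}\tag{3.1}$$

The first lemma concerns only the linear recursion. We will apply it to a run in this section, and to the increments of a run in Section 5.

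**Lemma 3.1** *Let $\rho(\mathcal A_0)<1$, and let $M\in\mathcal W^q$ be admissible, with $M_i=R_i^*S_i$ as in (2.2). Let $(u^k,v^k,p^k)$ satisfy (1.4a) for $0\le k\le t$, and set $v^k=p^k=0$ for $k<0$. Define*

$$\sigma_j=\sum_i\sum_{k=0}^j\big\langle(R_ip_i)^k,(S_iv_i)^k\big\rangle .\tag{3.2}$$

*If $b\ge0$ and $\sigma_j\ge-b$ for $0\le j\le t$, then*

$$\max_{k\le t+1}\|u^k\|^2+\sum_{k=0}^t\|u^{k+1}-u^k\|^2+\sigma_t\lesssim\|u^0\|^2+b.\tag{3.3}$$

*Proof* Put $R=\operatorname{diag}(R_i)$, $S=\operatorname{diag}(S_i)$ and $\Theta=RP-SV$. We first show that $\Theta$ has a causal inverse.

For $0\le\gamma\le1$, let $G_\gamma=(1-\gamma)I+\gamma R^{-1}S$. If a mode satisfies $p=G_\gamma(z)v$, the left side of (2.4) equals

$$\sum_i\big((1-\gamma)\operatorname{Re}M_i+\gamma|S_i|^2\big)|v_i|^2 .$$

This forces $v=p=0$, and hence $w=0$. So $\det(P-G_\gamma V)$ has no zero on the circle. It equals $1$ for $\gamma=0$, so its winding number is zero for $\gamma=1$. By the argument principle, this causal kernel has no zero in $\{|z|\ge1\}\cup\{\infty\}$. Therefore $\Theta=R(P-G_1V)$ has a causal inverse with entries in $\mathcal W$.

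Let $v_\circ^k=\mathcal C_0\mathcal A_0^ku^0$ for $k\ge0$, and $v_\circ^k=0$ otherwise. Then $\|v_\circ\|_1\lesssim\|u^0\|$. Up to time $t$,

$$v=v_\circ+Vw,\qquad p=v_\circ+Pw,\qquad a:=Rp-Sv=\Theta w+(R-S)v_\circ .$$

Put $X=\|u^0\|+\max_{k\le t}\|a^k\|$. Fix $j\le t$, let $a'=\mathbf 1_{[0,j]}a$, and define the summable sequences

$$w'=\Theta^{-1}\big(a'-(R-S)v_\circ\big),\qquad v'=v_\circ+Vw',\qquad p'=v_\circ+Pw' .$$

By causality they agree with $w,v,p$ up to time $j$. Also $\|w'\|_\infty\lesssim X$. After time $j$ we have $Rp'=Sv'$, so $\mathcal J_M(v',p')\ge\sigma_j$.

The difference between $\mathcal J_M(v',p')$ and $\mathcal J_M(Vw',Pw')$ pairs $v_\circ$ with sequences bounded by a multiple of $X$. Since $w'=Pw'-Vw'$, (2.5) gives

$$\sigma_j+\tfrac c2\|\Delta w'\|_2^2\lesssim\|u^0\|X.\tag{3.4}$$

The sequence $a'$ jumps from $a^j$ to $0$. Hence

$$\|a^j\|^2\le\|\Delta a'\|_2^2\lesssim\|\Delta w'\|_2^2+\|u^0\|^2\lesssim\|u^0\|X+b .$$

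Maximizing over $j$ gives $X^2\lesssim\|u^0\|X+b$, and so $X^2\lesssim\|u^0\|^2+b$.

Now take $j=t$. By (3.4), each of $\sigma_t$, $\|\Delta w'\|_2^2$ and $\|w'\|_\infty^2$ is at most a constant times $\|u^0\|^2+b$. For $k\le t+1$, the state $u^k$ is $\mathcal A_0^ku^0$ plus the convolution of $w'$ with an exponentially decaying kernel. This proves (3.3). ∎

**Theorem 3.2** *Under (3.1), the estimate (E) holds. If a fixed point exists, every run converges to a fixed point, and $\|u^t-u^*\|\lesssim\|u^k-u^*\|$ for all $k\le t$ and every fixed point.*

*Proof* Assume (2.6) and take an $\varepsilon$-run. We bound the $i$th summand of $\sigma_j$ from below, dropping the index $i$. Define

$$\varphi(x)=\max\Big\{0,\ \max_{0\le k\le j}\big[\theta(v^k)+\langle p^k,x-v^k\rangle-\varepsilon\big]\Big\}.$$

This function is convex and Lipschitz, and $0\le\varphi\le\theta$. For $0\le k\le j$ we have $\varphi(v^k)\ge\theta(v^k)-\varepsilon$ and $p^k\in\partial_\varepsilon\varphi(v^k)$.

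The sequence $v'=S^{-1}(\mathbf 1_{[0,j]}Sv)$ is summable and agrees with $v$ up to time $j$. Put $p'^k=p^k$ for $k\le j$, and choose $p'^k\in\partial\varphi(v'^k)$ for $k>j$. Then $p'$ is bounded. Since $Sv'$ vanishes after time $j$, the summand equals

$$\sum_k\langle p'^k,(Mv')^k\rangle=M(1)\sum_k\langle p'^k,v'^k\rangle+\sum_{l\ne0}|M[l]|\sum_k\langle p'^k,v'^k-v'^{k+l}\rangle .$$

Apply the inequality $\langle p'^k,v'^k-x\rangle\ge\varphi(v'^k)-\varphi(x)-\varepsilon\mathbf 1_{[0,j]}(k)$ with $x=0$ and with $x=v'^{k+l}$. The values $\varphi(v'^k)$ are summable, so they cancel in the last sum. The summand is therefore at least

$$M(1)\sum_{k=0}^j\theta(v^k)-2M[0](j+1)\varepsilon .$$

Lemma 3.1, with $b$ a constant multiple of $(t+1)\varepsilon$, now gives (E). With $\varepsilon=0$ and the run restarted at time $k$, it gives $\|u^t-u^*\|\lesssim\|u^k-u^*\|$.

Thus a run is bounded and $u^{k+1}-u^k\to0$. The iteration map is continuous, so a cluster point is a fixed point. Applying the last estimate to that fixed point proves convergence. ∎

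## 4 How to Obtain the Condition (3.1)

### 4.1 General Study

**Theorem 4.1** *A method (1.4) satisfying (1.5) has the property (E) if and only if it satisfies (3.1).*

*Proof* Sufficiency is Theorem 3.2. Assume (E).

Suppose that $\mathcal A_0u=zu$ with $|z|\ge1$ and $u\neq0$. Then $u^k=z^ku$ is a run for $\theta_i=\frac12\|\cdot\|^2$ on $\mathbb C=\mathbb R^2$. By (E), its gaps and squared residuals are summable. Hence $v=p=0$ and $z=1$, contradicting (1.5). So $\rho(\mathcal A_0)<1$.

Let $w$ be finitely supported. Let $(u,v,p)$ be the solution of (2.3) on $\mathbb Z$ that vanishes in the remote past; it decays exponentially. Define

$$c_i(l)=\sum_k\langle p_i^k,v_i^{k+l}\rangle,\qquad h_i=\sup_{l\in\mathbb Z}c_i(l),\qquad e_i=h_i-c_i(0),\qquad e=\sum_ie_i .$$

Then $e_i\ge0$. Also $h_i\ge0$, because $c_i(l)\to0$ as $|l|\to\infty$.

Regard the shifted sequences $\mathbf u^k=(u^{k+j})_{j\in\mathbb Z}$, and likewise $\mathbf v^k$ and $\mathbf p^k$, as vectors with components in $\ell^2$. They satisfy (1.4a). For $0\le k\le t+1$, their components lie in a finite-dimensional subspace. On this subspace define

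$$\theta_i(x)=\max\{0,\langle\mathbf p_i^0,x\rangle,\dots,\langle\mathbf p_i^t,x\rangle\}.$$

The origin is a fixed point, and $c_i(0)\le\theta_i(\mathbf v_i^k)\le h_i$ for $0\le k\le t$. Moreover,

$$\theta_i(x)\ge c_i(0)+\langle\mathbf p_i^k,x-\mathbf v_i^k\rangle\ge\theta_i(\mathbf v_i^k)+\langle\mathbf p_i^k,x-\mathbf v_i^k\rangle-e .$$

We have thus built an $e$-run. Applying (E) and letting $t\to\infty$ gives

$$\sum_ic_i(0)+\|\Delta u\|_2^2\le C_0e.\tag{4.1}$$

Next, $\sum_k\langle\Delta p_i^k,\Delta v_i^k\rangle=2c_i(0)-c_i(1)-c_i(-1)\ge-2e_i$. Insert $\Delta v=\mathcal C\Delta u+\mathcal D\Delta p$. Since $\mathcal D$ is lower triangular with negative diagonal, induction on $i$ yields

$$c\big(\|\Delta v\|_2^2+\|\Delta p\|_2^2\big)\le\|\Delta u\|_2^2+e,\tag{4.2}$$

where $c>0$ depends only on the method.

Put $L=C_0+2$ and

$$\mathcal K=\{M\in\mathcal Z^q:\ M_i(1)\ge1,\ M_i[0]\le L\text{ for all }i\}.$$

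This set is convex and bounded in $\mathcal W^q$. By Fatou's lemma it is compact for coefficientwise convergence. The affine function

$$F_w(M)=\sum_i\sum_lM_i[l]c_i(l)+c\big(\|\Delta v\|_2^2+\|\Delta p\|_2^2\big)$$

is continuous on $\mathcal K$, because $c_i(l)\to0$.

If $h_i=c_i(l)$ for some $l$, take $M_i=L-(L-1)z^l$. Otherwise $h_i=0$, and we take $M_i=L$. In both cases $\sum_lM_i[l]c_i(l)=c_i(0)-(L-1)e_i$. By (4.1) and (4.2), $\min_{\mathcal K}F_w\le0$.

A convex combination $\sum_j\gamma_jF_{w_j}$ equals $F_w$ for the direct sum $w=\bigoplus_j\sqrt{\gamma_j}\,w_j$. By the minimax theorem, any finitely many of the closed sets $\{F_w\le0\}$ therefore meet in $\mathcal K$. By compactness they all meet. A common point satisfies (2.5) for all finitely supported $w$, so it is admissible. ∎

### 4.2 Special Cases

Write $\zeta=z-1$. We will use the identities $\zeta+\bar\zeta=-\delta$, $\bar\zeta z=-\zeta$ and $\zeta^2=-z\delta$.

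Consider (2.1) with $\alpha,\beta\in(0,2)$. Its modes are parametrized by $(x,y)\in\mathbb C^2$:

$$v_1=\Big(1+\frac\zeta\alpha\Big)x,\quad p_1=\lambda y-\frac\zeta\alpha x,\quad v_2=\Big(1+\frac\zeta\beta\Big)y,\quad p_2=-\lambda\Big(1+\frac{(1+\tau)\zeta}\alpha\Big)x-\frac\zeta\beta y .$$

The left side of (2.4) equals $-\delta\{a_1|x|^2+a_2|y|^2-\lambda\operatorname{Re}(hx\bar y)\}$, where

$$\delta a_1=\frac1\alpha\operatorname{Re}\Big(M_1\Big(\bar\zeta+\frac\delta\alpha\Big)\Big),\qquad\delta a_2=\frac1\beta\operatorname{Re}\Big(M_2\Big(\bar\zeta+\frac\delta\beta\Big)\Big),$$

$$\delta h=M_1\Big(1+\frac\zeta\alpha\Big)-\overline{M_2}\Big(1+\frac{\bar\zeta}\beta\Big)\Big(1+\frac{(1+\tau)\zeta}\alpha\Big).$$

**Lemma 4.2** *Let $M_1,M_2\in\mathcal Z$. Suppose that $a_1,a_2,h$ extend continuously to $z=1$, and that on the whole circle*

$$a_1>0,\qquad a_2>0,\qquad\lambda^2|h|^2<4a_1a_2.\tag{4.3}$$

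*Then the scheme (2.1) satisfies (3.1).*

*Proof* By compactness of the circle, $M$ is admissible, and it remains so when $\lambda$ is replaced by any $\lambda'\in[0,\lambda]$. An eigenvector of $\mathcal A_0$ with eigenvalue on the circle would give a mode with $p=v$. Then (2.4) forces $v=0$, and hence $x=y=0$, because $|1-\alpha|<1$ and $|1-\beta|<1$. For $\lambda'=0$ the eigenvalues are $1-\alpha/2$ and $1-\beta/2$. By continuity, $\rho(\mathcal A_0)<1$. ∎

#### 4.2.1 Case I: $\alpha=\beta=1$

**Theorem 4.3** *If $\alpha=\beta=1$, $\tau>0$ and $\lambda^2<\kappa(\tau)$, then (3.1) holds.*

*Proof* The multipliers below transcribe the weights given to the subgradient inequalities in [2] and [18].

For $\tau>\frac12$, take $M_1=1+(\tau-\frac12)(1-\bar z)+\frac12(1-z)$ and $M_2=1$. Then

$$a_1=\tau-\tfrac12\cos\omega,\qquad a_2=\tfrac12,\qquad h=\tfrac z2-\tau .$$

The last inequality in (4.3) is affine in $\cos\omega$. At $\cos\omega=\pm1$ it reads $\lambda^2<4/(2\tau\mp1)$, so it holds everywhere.

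For $\tau\le\frac12$, take $M_1=M_2=1+\frac{1-\tau}2(1-z)$, and put $f=1-(1-\tau)\cos\omega$. Then

$$a_1=a_2=\frac f2,\qquad h=-\frac{1+\tau}2f+\mathrm i\,\frac{(1-\tau)^2}2\sin\omega .$$

Since $f^2-\tau(2-\tau)\sin^2\omega=(\cos\omega-1+\tau)^2\ge0$, we obtain

$$\frac{|h|^2}{4a_1a_2}\le\frac{(1+\tau)^2}4+\frac{(1-\tau)^4}{4\tau(2-\tau)}=\frac1{\kappa(\tau)} .$$

Lemma 4.2 applies in both cases. ∎

#### 4.2.2 Case II: Independent Correction Steps

**Theorem 4.4** *If $0<\alpha<\min\{2,1+\tau\}$ and $0<\beta<2$, there is $\kappa_0(\tau,\alpha,\beta)>0$ such that (3.1) holds whenever $\lambda^2<\kappa_0$.*

*Proof* Put

$$\gamma=\frac{1+\tau-\alpha}{2\alpha}>0,\qquad d_1=\frac12-\frac1\alpha+\gamma,\qquad d_2=\frac12-\frac1\beta+\gamma .$$

Let $M_j=1+d_j(1-\bar z)$ if $d_j\ge0$, and $M_j=1+|d_j|(1-z)$ otherwise.

The function $\alpha a_1$ is affine in $\cos\omega$. It equals $\gamma$ at $\omega=0$ and $(1+2|d_1|)(\frac1\alpha-\frac12)$ at $\omega=\pi$. So $a_1>0$, and likewise $a_2>0$.

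We have $M_j=1+\mathrm id_j\omega+O(\omega^2)$ and $d_1+d_2=\tau/\alpha-1/\beta$. Hence the trigonometric polynomial $\delta h$ vanishes to second order at $\omega=0$, and $h$ is continuous. Lemma 4.2 applies with $1/\kappa_0=\max|h|^2/(4a_1a_2)$. ∎

#### 4.2.3 Case III: The Symmetric ADMM

Consider $\min\{f_1(x)+f_2(y)\mid B_1x+B_2y=b\}$ with $f_1,f_2$ closed proper convex. Scale the penalty parameter to $1$, and let

$$\mathcal L(x,y,\xi)=f_1(x)+f_2(y)-\xi^T(B_1x+B_2y-b)+\tfrac12\|B_1x+B_2y-b\|^2 .$$

The symmetric ADMM [7], whose subproblems we assume to be solvable, is

$$\begin{cases}x^{k+1}\in\arg\min\mathcal L(\cdot,y^k,\xi^k),&\xi^{k+1/2}=\xi^k-\gamma_1(B_1x^{k+1}+B_2y^k-b),\\ y^{k+1}\in\arg\min\mathcal L(x^{k+1},\cdot,\xi^{k+1/2}),&\xi^{k+1}=\xi^{k+1/2}-\gamma_2(B_1x^{k+1}+B_2y^{k+1}-b).\end{cases}\tag{4.4}$$

Put $\eta^k=B_2y^k$, $u^k=(\eta^k,\xi^k)$, $v_1^k=B_1x^{k+1}-b$ and $v_2^k=B_2y^{k+1}$. The optimality conditions of the subproblems give (1.4), with

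$$p_1=\xi-v_1-\eta,\qquad p_2=\xi-\gamma_1(v_1+\eta)-v_1-v_2$$

and the functions $\theta_1=(f_1^*\circ B_1^T)^*(\cdot+b)$ and $\theta_2=(f_2^*\circ B_2^T)^*$. Here the star denotes convex conjugation. A KKT point gives a fixed point. The quadratic inequality below is the one used for convergence in [1].

**Theorem 4.5** *The scheme (4.4) satisfies (3.1) if*

$$|\gamma_1|<1,\qquad\gamma_1+\gamma_2>0,\qquad(1-\gamma_2)^2<(2-\gamma_1-\gamma_2)(1+\gamma_1).\tag{4.5}$$

*Proof* Let $\gamma=\gamma_1+\gamma_2\in(0,2)$ and $\psi=(\xi-\gamma_1\eta)/\gamma$. The modes satisfy

$$v_2=z\eta,\quad v_1+v_2=-\zeta\psi,\quad p_1=\xi+\zeta(\psi+\eta),\quad p_2=\xi+\gamma_1\zeta(\psi+\eta)+\zeta\psi .$$

Substitution gives

$$\operatorname{Re}(\bar p_1v_1+\bar p_2v_2)=-\delta\Big\{\frac{2-\gamma}2|\psi|^2+\frac{1-\gamma_1}2|\eta|^2+(1-\gamma_1)\operatorname{Re}(\bar\eta\psi)\Big\},$$

$$\operatorname{Re}(\bar p_2v_2)=\gamma_1|\eta|^2+\operatorname{Re}\big\{\big(1+\gamma_1-(1-\gamma_2)\bar z\big)\bar\eta\psi\big\}.$$

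Take $M_1=1$ and $M_2=1+\nu\delta$, where $\nu=(1-\gamma_1)/(1+\gamma_1)$. The left side of (2.4) becomes

$$-\delta\Big\{\frac{2-\gamma}2|\psi|^2+\frac{(1-\gamma_1)^2}{2(1+\gamma_1)}|\eta|^2+\nu(1-\gamma_2)\operatorname{Re}(\bar z\bar\eta\psi)\Big\}.$$

By (4.5), the form in braces is uniformly positive definite. So $M$ is admissible.

Setting $p=v$ shows that $\mathcal A_0$ has determinant $D=(1-\gamma_1)(1-\gamma_2)/4$ and trace $1+D-\gamma/2$. We have $D\le(2-\gamma)^2/16<1$. If $\gamma_2>1$, then (4.5) gives $(\gamma_2-1)^2<1-\gamma_1^2\le1$, so $D>-\frac12$ in all cases. The characteristic polynomial thus takes the positive values $\gamma/2$ at $1$ and $2+2D-\gamma/2$ at $-1$. Together with $|D|<1$, this proves $\rho(\mathcal A_0)<1$. ∎

## 5 Convergence Rate of the Last Iterate

### 5.1 Multipliers for the Increments

The increments $(\Delta u,\Delta v,\Delta p)$ of a run satisfy (1.4a). In general, however, the pairs $(\Delta v_i^k,\Delta p_i^k)$ do not lie on the graph of any subdifferential, so the proof of Theorem 3.2 fails for them. We will replace $M$ by an admissible family $T$ for which the sign condition holds for $\delta T_i$ instead of $T_i$.

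Write $m_2(E)=\sum_ll^2|E[l]|$. Theorem 4.1 gives no information on the decay of the coefficients of $M$. Plain truncation may destroy (2.4), whose margin vanishes at $z=1$. The next lemma deals with this.

**Lemma 5.1** *Let $M\in\mathcal Z^q$ be admissible and $0<\eta<\min_iM_i(1)$. There is an admissible $M'\in\mathcal W^q$ with $\|M_i'-M_i\|\le\eta$ and $m_2(\delta M_i')<\infty$ for all $i$.*

*Proof* Let $\Sigma$ be the set of pairs $(z,\mu)$, with $|z|=1$, $\operatorname{Im}z>0$ and $\mu\in\mathbb C^q$, such that (2.4) holds at $z$ with $\mu_i$ in place of $M_i(z)$ and with the same $c$. By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic. By continuity of $M$, its closure contains $(1,M(1))$.

The curve selection lemma [3, Prop. 8.1.13] says that each point in the closure of a semialgebraic set is the endpoint of a real-analytic arc that otherwise lies in the set. Along such an arc, $\omega=\arg z$ is analytic and vanishes to a finite order $n$ at the endpoint. So $\mu$ is an analytic function of $\omega^{1/n}$ for small $\omega\ge0$.

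Extend it by $\mu(-\omega)=\overline{\mu(\omega)}$. Since the method has real coefficients, $\mu(\omega)$ satisfies (2.4) at $e^{\mathrm i\omega}$ for all small $|\omega|$. With $a=1/(2n)$, we also have

$$\Big\|\frac{d^j}{d\omega^j}\big(\mu(\omega)-M(1)\big)\Big\|\le C|\omega|^{a-j},\qquad0\le j\le4.\tag{5.1}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $h>0$ put $\chi_h(\omega)=\chi(\omega/h)$ and $E_i^h=\chi_h\cdot(\mu_i-M_i(1))$. The functions $E_i^h$ satisfy the bounds (5.1) uniformly in $h$.

If $0<b<3$ and $|f^{(j)}(\omega)|\le C|\omega|^{b-j}$ on the punctured circle for $j\le4$, then $|f[l]|\le C'|l|^{-1-b}$. To see this, bound the contribution of $\chi(l\omega)f$ directly and integrate the remainder by parts four times. Taking $b=a$ and $b=2+a$, we find

$$|E_i^h[l]|\le C|l|^{-1-a},\qquad|(\delta E_i^h)[l]|\le C|l|^{-3-a}\qquad(l\ne0),$$

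uniformly in $h$. Thus $m_2(\delta E_i^h)<\infty$. Each coefficient of $E_i^h$ tends to zero with $h$, so $\|E_i^h\|\to0$ by dominated convergence.

The coefficients of $\chi_h$ are $h\hat\chi(hl)/(2\pi)$, where $\hat\chi$ is a Schwartz function. Hence $\|\chi_h\|\le C$ and $\|\chi_h(1-z^l)\|\le C|l|h$. Dominated convergence gives $\|\chi_h(M_i(1)-M_i)\|\to0$.

Fix $h$ so that both of these norms, $\|E_i^h\|$ and $\|\chi_h(M_i(1)-M_i)\|$, are at most $\eta/3$. Let $M_i^N=\sum_{|l|\le N}M_i[l]z^l$. For large $N$, the family $M^N$ satisfies (2.4) with constant $c/2$ on $|\omega|\ge h$, and $\|(1-\chi_h)(M_i^N-M_i)\|\le\eta/3$. Put

$$M_i'=\chi_h\mu_i+(1-\chi_h)M_i^N .$$

By convexity, $M'$ satisfies (2.4) with constant $c/2$. The identity

$$M_i'-M_i=E_i^h+\chi_h(M_i(1)-M_i)+(1-\chi_h)(M_i^N-M_i)$$

gives $\|M_i'-M_i\|\le\eta$, and hence $\operatorname{Re}M_i'>0$. Finally, $M_i'-E_i^h$ is smooth, so $m_2(\delta M_i')<\infty$. ∎

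Multiplying all the $M_i$ by one positive function preserves admissibility. We use this freedom to obtain the required signs.

**Theorem 5.2** *If some $M\in\mathcal Z^q$ is admissible, then there is an admissible $T\in\mathcal W^q$ with*

$$(\delta T_i)[l]\le0\qquad\text{for all }i\text{ and all }l\ne0.\tag{5.2}$$

*Proof* A *probability kernel* is a kernel with nonnegative coefficients that sum to $1$. Let $\mathcal P$ be the set of probability kernels $K$ with $K^*=K$. Define

$$\varrho=\min_i\frac{M_i(1)}{M_i[0]},\qquad\epsilon=\varrho^{2q-1}\min_iM_i(1),\qquad\eta=\frac{\epsilon}{100q}.$$

Apply Lemma 5.1 with $\eta/2$, and let $Z_i\in\mathcal Z$ be a sufficiently long truncation of $M_i$. We obtain an admissible family

$$M_i'=Z_i+E_i,\qquad\|E_i\|\le\eta,\qquad m_2(\delta E_i)<\infty .$$

Here $Z_i$ is a trigonometric polynomial with $Z_i[0]=M_i[0]$ and $Z_i(1)\ge M_i(1)$.

*Step 1: a common smoothing kernel.* The series $1/Z_i=Z_i[0]^{-1}\sum_{n\ge0}(1-Z_i/Z_i[0])^n$ converges in $\mathcal W$ and has nonnegative coefficients. Hence $Z_i(1)/Z_i$ is a probability kernel with central coefficient at least $\varrho$. It is analytic near the circle, so its coefficients decay exponentially. Therefore

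$$\Psi=\prod_{i=1}^q\frac{Z_i(1)^2}{Z_iZ_i^*}\in\mathcal P,\qquad m_2(\Psi)<\infty .$$

The kernel $\Psi Z_i$ is $Z_i(1)$ times a product of $2q-1$ such probability kernels. Consequently

$$(\Psi Z_i)[l]\ge0\ \text{ for all }l,\qquad(\Psi Z_i)[0]\ge\epsilon.\tag{5.3}$$

*Step 2: a moment estimate.* For $j\ge1$ let $F_j=\sum_{|n|<j}(j-|n|)z^n$. Then $\|F_j\|=j^2$ and $\delta F_j=2-z^j-z^{-j}$. In particular, $F_j\ge0$ on the circle. Every $K\in\mathcal P$ satisfies

$$1-K=\sum_{j\ge1}K[j]\,\delta F_j.\tag{5.4}$$

We estimate $m_2(\delta F_jE_i)$. The indices $|l|\le2j$ contribute at most $4j^2\cdot4\eta$. For $|l|>2j$, the $l$th coefficient involves only those $(\delta E_i)[l']$ with $|l-l'|<j$. For these, $|l'|>j$ and $|l|\le2|l'|$. Hence

$$m_2(\delta F_jE_i)\le16\eta j^2+4j^2\sum_{|l|>j}l^2|(\delta E_i)[l]|\le18\eta j^2+C_1,$$

with $C_1$ independent of $j$, because the last sum tends to zero. By (5.4),

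$$m_2\big((1-K)E_i\big)\le9\eta\,m_2(K)+C_1\qquad(K\in\mathcal P).\tag{5.5}$$

*Step 3: a fixed point.* For $J\in\mathcal P$, define the kernels $Q(J)$ and $\Lambda(J)$ by

$$Q(J)[l]=\frac1\epsilon\sum_i\Big\{\big|((1-\Psi J)E_i)[l]\big|+\big|((1-\Psi J)E_i)[-l]\big|\Big\},$$

$$\Lambda(J)=Q(J)+\big(1-\|Q(J)\|\big)\frac{z+z^{-1}}2 .$$

We have $\|Q(J)\|\le4q\eta/\epsilon=1/25$, so $\Lambda(J)\in\mathcal P$. Similarly, $\|\Lambda(J)-\Lambda(J')\|\le\|J-J'\|/25$.

Second moments add under products in $\mathcal P$. Hence (5.5) gives

$$m_2(\Lambda(J))\le1+\frac{2q}\epsilon\Big\{9\eta\big(m_2(\Psi)+m_2(J)\big)+C_1\Big\}\le C_2+\tfrac12m_2(J).$$

The set $\{J\in\mathcal P:m_2(J)\le2C_2\}$ is therefore invariant under $\Lambda$. It contains $1$, and it is closed by Fatou's lemma. So it contains a fixed point $J$ of the contraction $\Lambda$. This $J$ satisfies $J[1]>0$ and

$$\epsilon J[l]\ge\big|((1-\Psi J)E_i)[l]\big|\qquad\text{for all }i\text{ and }l.\tag{5.6}$$

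*Step 4: the multipliers.* Put

$$K=\Psi J,\qquad g=\sum_{j\ge1}K[j]F_j,\qquad T_i=gM_i' .$$

Then $\|g\|=m_2(K)/2<\infty$, and $g\ge K[1]\ge\Psi[0]J[1]>0$ on the circle. So $T$ is admissible. By (5.4),

$$\delta T_i=(1-K)M_i'=Z_i-J\cdot(\Psi Z_i)+(1-K)E_i .$$

For $l\ne0$ we have $Z_i[l]\le0$. By (5.3), $(J\Psi Z_i)[l]\ge\epsilon J[l]$, and by (5.6) this dominates the last term. This proves (5.2). ∎

**Lemma 5.3** *Let $T\in\mathcal W$ satisfy $\operatorname{Re}T>0$ and $(\delta T)[l]\le0$ for $l\ne0$, and write $T=R^*S$ as in (2.2). Let $\theta$ be convex and $p^k\in\partial\theta(v^k)$ for $k\ge0$. Put $(v^k,p^k)=(v^0,p^0)$ for $k<0$. Then*

$$\sum_{k=0}^j\big\langle(R\Delta p)^k,(S\Delta v)^k\big\rangle\ge0\qquad\text{for all }j\ge0.\tag{5.7}$$

*Proof* Since $\delta T$ vanishes at $z=1$, we can write $\delta T=\sum_{l\neq0}n_l(1-z^l)$ with $n_l\ge0$. We have $|\delta T|\le\|T\|\omega^2$. Taking real parts, dividing by $\omega^2$ and applying Fatou's lemma gives $\sum l^2n_l<\infty$. Differentiating at $\omega=0$ then gives

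$$\sum_ll\,n_l=0.\tag{5.8}$$

The function $\varphi(x)=\max_{0\le k\le j+1}\{\theta(v^k)+\langle p^k,x-v^k\rangle\}$ is convex and Lipschitz, and $p^k\in\partial\varphi(v^k)$ for $k\le j+1$.

Define $v'$ by $v'^0=v^0$ and $\Delta v'=S^{-1}(\mathbf 1_{[0,j]}S\Delta v)$. Then $v'^k=v^k$ for $k\le j+1$. Since $\Delta v'$ is summable, $v'^k$ has a limit $v'^\infty$. Put $p'^k=p^k$ for $k\le j+1$, and choose $p'^k\in\partial\varphi(v'^k)$ afterwards. The sequence $p'$ is bounded.

Since $S\Delta v'$ vanishes after time $j$, the left side of (5.7) equals

$$\sum_k\langle\Delta p'^k,(T\Delta v')^k\rangle=\sum_k\langle p'^k,(\delta Tv')^k\rangle=\sum_ln_l\sum_k\langle p'^k,v'^k-v'^{k+l}\rangle .$$

The double sum converges absolutely, because $\sum_k\|v'^k-v'^{k+l}\|\le|l|\,\|\Delta v'\|_1$. By convexity, its inner sum is at least

$$\sum_k\big\{\varphi(v'^k)-\varphi(v'^{k+l})\big\}=l\big\{\varphi(v^0)-\varphi(v'^\infty)\big\}.$$

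Now (5.8) gives (5.7). ∎

### 5.2 From the Ergodic to the Nonergodic Rate

**Theorem 5.4** *Let a method (1.4) satisfy (1.5) and (E). There is a constant $C$, depending only on $\mathcal A,\mathcal B,\mathcal C,\mathcal D$, such that the following statements hold for all $d$, all closed proper convex $\theta_i$ and every run.*

*(i) For $0\le k\le t$, whether or not a fixed point exists,*

$$\|u^{t+1}-u^t\|^2+\sum_{j=k}^\infty\|u^{j+2}-2u^{j+1}+u^j\|^2\le C\|u^{k+1}-u^k\|^2.\tag{5.9}$$

*(ii) If $(u^*,v^*,p^*)$ is a fixed point, then the run converges to a fixed point, and*

$$\|u^{t+1}-u^t\|\le\frac{C\|u^0-u^*\|}{\sqrt{t+1}},\qquad\Gamma(v^t)\le\frac{C\|u^0-u^*\|^2}{\sqrt{t+1}}.\tag{5.10}$$

*For each such run, both quantities are $o(1/\sqrt t)$.*

*Proof* By Theorem 4.1, the condition (3.1) holds with some $M$. Let $T$ be given by Theorem 5.2.

(i) The method is stationary, so we may take $k=0$. The increments of the run satisfy (1.4a). By Lemma 5.3, their partial sums (3.2), formed with the factors of $T$, are nonnegative. Lemma 3.1, applied to the increments with $b=0$ and an arbitrary horizon, gives (5.9).

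(ii) Convergence follows from Theorem 3.2. By (5.9),

$$(t+1)\|u^{t+1}-u^t\|^2\lesssim\sum_{t/2\le k\le t}\|u^{k+1}-u^k\|^2 .$$

By (E) with $\varepsilon=0$, the right side is at most $C_0\|u^0-u^*\|^2$ and tends to zero. This proves both claims about the residual.

For the gap, assume (2.6). Proximal maps are nonexpansive, so $\|v^t\|+\|p^t\|\lesssim\|u^t\|$. Let $(\hat u,\hat v,\hat p)$ be the constant solution of (2.3) with input $w^t$. Then

$$u^t-\hat u=-(I-\mathcal A_0)^{-1}(u^{t+1}-u^t),\qquad v^t-\hat v=p^t-\hat p=\mathcal C_0(u^t-\hat u).$$

By (2.4) at $z=1$, we have $\sum_iM_i(1)\langle\hat p_i,\hat v_i\rangle\le0$. Since $0\le\theta_i(v_i^t)\le\langle p_i^t,v_i^t\rangle$, it follows that

$$\Gamma(v^t)\lesssim\sum_iM_i(1)\langle p_i^t,v_i^t\rangle\lesssim\|u^{t+1}-u^t\|\big(\|u^t\|+\|u^{t+1}\|\big).$$

By Theorem 3.2, the last factor is at most a constant times $\|u^0\|$. The claims about the gap follow. ∎

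### 5.3 Consequences and Sharpness

Combining Theorems 3.2 and 5.4 with Section 4.2 gives two corollaries.

**Corollary 5.5** *Suppose that (1.1) has a saddle point $u^*=(x^*,y^*)$, and let $\lambda>0$ satisfy $\|A\|^2/(rs)\le\lambda^2$. Assume one of the following:*

- *$\alpha=\beta=1$, $\tau>0$ and $\lambda^2<\kappa(\tau)$;*
- *$0<\alpha<\min\{2,1+\tau\}$, $0<\beta<2$ and $\lambda^2<\kappa_0(\tau,\alpha,\beta)$.*

*Then the iterates of (1.2) converge to a saddle point. They satisfy (5.9) and (5.10) with $\|u\|^2=r\|x\|^2+s\|y\|^2$ and $\Gamma(v^t)=\Phi(\tilde x^t,y^*)-\Phi(x^*,\tilde y^t)$. The constant depends only on $\tau,\alpha,\beta,\lambda$.*

The first case supplies the rate that was missing in [8]. The second includes the scheme $\alpha=1$, $\beta=1+\tau$, which extrapolates both variables equally, for every $\tau\in(0,1)$ and sufficiently large $rs$. In [8], the symmetry relation confines this scheme to $\tau=(\sqrt5-1)/2$.

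**Corollary 5.6** *Suppose that (4.5) holds, the subproblems in (4.4) are solvable, and $(x^*,y^*,\xi^*)$ is a KKT point. Then*

$$\|B_1x^{t+1}+B_2y^{t+1}-b\|^2+\|B_2(y^{t+1}-y^t)\|^2\le\frac{C\big(\|B_2(y^0-y^*)\|^2+\|\xi^0-\xi^*\|^2\big)}{t+1},$$

*where $C$ depends only on $\gamma_1$ and $\gamma_2$.*

Indeed, both vectors on the left are fixed linear functions of $u^{t+1}-u^t$. For $\gamma_1=0$, this covers the classical ADMM with any dual step in $(0,(1+\sqrt5)/2)$.

The exponent of the residual bound in (5.10) cannot be improved. In (2.1), take $\theta_1=\theta_2=0$ on $\mathbb R^2$ and $\lambda^2=1/t$. The eigenvalues $z=1+\zeta$ of the iteration solve $\zeta^2+\lambda^2\beta(1+\tau)\zeta+\lambda^2\alpha\beta=0$. For large $t$ they are complex conjugates, with

$$|z-1|^2=\frac{\alpha\beta}t,\qquad|z|^2=1-\frac{\beta(1+\tau-\alpha)}t .$$

Starting from an eigenvector, $\|u^{t+1}-u^t\|$ has exact order $\|u^0\|/\sqrt t$. By Section 2.1, these problems are all instances of one method with a fixed $\lambda$.

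Nor can the residual term be dropped from (E). For the method $v=u-p$, $u^{k+1}=u^k-2p^k$, we have $4\langle p^k,v^k\rangle=\|u^k\|^2-\|u^{k+1}\|^2$. So its averaged gap obeys the bound in (E). But if $\theta_1$ is the indicator function of $\{0\}$, then $u^{k+1}=-u^k$.

## 6 Conclusions

For stationary frugal methods without redundant state, an error-tolerant $O(1/t)$ bound on the averaged gap and squared residual implies an $O(1/\sqrt t)$ rate for the last iterate. The symmetry relation in [8] makes the residual exactly monotone. Monotonicity up to a constant factor, which is all that the rate requires, already follows from the averaged bound.

The theorem has three limitations. Its constant is not explicit. It does not cover variable step sizes, or methods such as the extragradient method that access one function several times per iteration. We also do not know whether it remains true when (E) is assumed only for $\varepsilon=0$.
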